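\documentclass[aps,pre,onecolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\cp{\mathcal{P}}
\def\cN{\mathcal{N}}
\def\cE{\mathcal{E}}
\def\cA{\mathcal{A}}
\def\cG{\mathcal{G}}
\def\cQ{\mathcal{Q}}
\def\cR{\mathcal{R}}
\def\cS{\mathcal{S}}
\def\cC{\mathcal{C}}
\def\E{\mathbb{E}}

\begin{document}

\title{The $1/N$ correction to joint densities of level spacing ratios in one-cut $\beta$-ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine the $1/N$ correction to the joint density of any fixed number of consecutive level spacing ratios, averaged over the whole spectrum. The result holds in $L^1$ for every $\beta>0$, and for real-analytic confining potentials whose equilibrium density is regular and supported on one interval with square-root edges. The correction has two terms. The first is universal, and is given by an absolutely convergent series over the Airy$_\beta$ process. The second is odd under the duality $r\to1/r$, and involves the potential only through the quotient of the two edge amplitudes of the density of states. Within this class, the distribution of $\min(r,1/r)$ is therefore independent of the potential up to and including order $1/N$. The proof rests on a commutator estimate for the Helffer--Sj\"ostrand operator of the log-gas.
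\end{abstract}

\maketitle

\section{Introduction}

The ratios $r_j=(\lambda_{j+2}-\lambda_{j+1})/(\lambda_{j+1}-\lambda_j)$ and $\tilde r_j=\min(r_j,1/r_j)$ of ordered levels, introduced in \cite{OH}, are now a standard test for quantum chaos. Their appeal is that they can be averaged over a spectrum without unfolding it. Atas, Bogomolny, Giraud and Roux \cite{ABGR} derived a surmise for their distribution from $3\times3$ matrices. Atas, Bogomolny, Giraud, Vivo and Vivo \cite{ABGVV} then gave exact finite-$N$ formulas for the joint density of ratios in a $\beta$-ensemble with potential $V$, and for its spectral average. They also stressed how slowly this average converges. In the GUE, the accidental accuracy of $N=4$ is recovered only when $N$ is about $100$. This raises two questions: what is the leading finite-size correction, and how much does it remember of the density of states?

The limit itself is given by bulk universality \cite{VV,BEY,BEYedge,EY,Sh,BFG,BH}. The error terms in those theorems are larger than $1/N$, and they do not cover the passage from bulk to edge. Finer expansions are available in integrable cases. Examples are the ratios of the CUE \cite{Ni}, and spacings or correlations of circular ensembles for special $\beta$ \cite{FS}. These ensembles have a flat density and no edges. We know of no earlier result at order $1/N$ for the spectral average at general $\beta$, even for the Gaussian potential.

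To state the results, let $\lambda_1<\dots<\lambda_N$ have density proportional to
\begin{equation}
e^{-\frac{\beta N}{2}\sum_i V(\lambda_i)}\prod_{j<k}(\lambda_k-\lambda_j)^\beta,\qquad \beta>0 .
\end{equation}
We make the assumptions of \cite{BMP} throughout.
\begin{itemize}
\item[(V1)] $V$ is real analytic on $\mathbb R$. For some $x_0,c,C>0$ and all $x\ge x_0$, one has $V'(x)\ge c$ and $\sup_{x_0\le y\le x}V'(y)/y\le CV(x)$. The same holds for $V(-x)$.
\item[(V2)] The equilibrium density $\varrho$ is supported on an interval $[A,B]$, where it equals $\sqrt{(E-A)(B-E)}$ times a positive analytic function.
\item[(V3)] The function $V(x)/2-\int\log|x-E|\varrho(E)dE$ attains its minimum only on $[A,B]$.
\end{itemize}
The $\beta$-Hermite ensemble is the case $V(x)=x^2/2$. The edge amplitudes $c_A,c_B$ are defined by $\varrho(E)\sim c_A\sqrt{E-A}$ and $\varrho(E)\sim c_B\sqrt{B-E}$. We write $\cN(E)=N\int_{-\infty}^E\varrho$, and $\varphi:[0,N]\to[A,B]$ for its inverse.

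Fix $m\ge1$ and put $n=N-m-1$. For $1\le j\le n$, let $\cp_{N,j}$ be the joint density of $(r_j,\dots,r_{j+m-1})$, and set
\begin{equation}
\rho_N=\frac1n\sum_{j=1}^n\cp_{N,j},\qquad \hat\jmath=\min(j,n+1-j),\qquad b_j=\frac{\varphi''}{\varphi'}\Big(j+\frac m2\Big).
\end{equation}
For $m=1$, $\rho_N$ is the marginal $\rho^{(V)}_{\beta,N}$ of \cite{ABGVV}. The number $b_j$ is the local value of $-\varrho'/(N\varrho^2)$, that is, the relative change of the mean spacing from one level to the next. A star denotes the image of a measure under the duality $(r_1,\dots,r_m)\mapsto(1/r_m,\dots,1/r_1)$.

Three objects that do not depend on $V$ will appear. Let $s_0,\dots,s_m$ be consecutive spacings of the unit-density Sine$_\beta$ process seen from a typical point, and let $\langle\cdot\rangle_\beta$ be the corresponding (Palm) expectation. We call $\rho_\infty$ the joint law of the ratios $r_a=s_a/s_{a-1}$, and define a distribution $\sigma$ by
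\begin{equation}\label{sigma}
\int f\,\sigma=\langle\dot f\rangle_\beta,\qquad \dot f(s_0,\dots,s_m)=\sum_{a=1}^m\frac{s_{a-1}+s_a}{2}\,r_a\frac{\partial f}{\partial r_a}.
\end{equation}
Reflection invariance gives $\rho_\infty^*=\rho_\infty$ and $\sigma^*=-\sigma$. Finally, $\cA_k$ is the law of $(r_k,\dots,r_{k+m-1})$ for the Airy$_\beta$ process, meaning the increasing sequence of eigenvalues of the stochastic Airy operator \cite{RRV}.

Our first result describes individual positions in the spectrum, with an error that is summable uniformly in $N$.

\begin{theorem}\label{T1}
Let $\beta>0$, $m\ge1$, and assume (V1)--(V3). Then $\rho_\infty$ and $\sigma$ are integrable functions, and there is $C=C(\beta,V,m)$ such that for all $N\ge m+2$ and $L\ge1$,
\begin{equation}\label{main1}
\sum_{j:\ \hat\jmath\ge L}\big\|\cp_{N,j}-\rho_\infty-b_j\sigma\big\|_1\le CL^{-1/12}.
\end{equation}
\end{theorem}

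The second answers the two questions above.

\begin{theorem}\label{T2}
Under the same assumptions, the series $\kappa=\sum_{k\ge1}(\cA_k+\cA_k^*-2\rho_\infty)$ converges absolutely in $L^1$, and
\begin{equation}\label{main2}
\rho_N=\rho_\infty+\frac1N\Big[\kappa+\frac23\log\Big(\frac{c_A}{c_B}\Big)\,\sigma\Big]+o\Big(\frac1N\Big)\qquad\text{in }L^1 .
\end{equation}
\end{theorem}

Thus the entire profile of $\varrho$ between the edges drops out at order $1/N$.

The difficulty is that a sum of $K$ ratio observables has natural fluctuations of size $\sqrt K$, while we need its mean up to $o(1)$. We follow \cite{BEY,EY} in conditioning on the levels outside a window. As in \cite{EY}, we interpolate between boundary conditions and use the Helffer--Sj\"ostrand representation \cite{HS,NS}. Unfolding by a change of variables follows \cite{Sh}. The new step is that the Helffer--Sj\"ostrand operator nearly commutes with smoothing in the \emph{positions} of the levels. This uses the cancellation familiar from loop equations and from the observable of \cite{Bo}. It implies that a change of boundary condition acts inside the window as a smooth displacement, up to a very small error. Ratios hardly react to such a displacement.

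Section~\ref{prelim} collects estimates on the finite ensembles. Section~\ref{flat} reduces a spectral window to a gas of constant density, and Section~\ref{key} proves the main estimate for that gas. The theorems are proved in Section~\ref{proofs}. Section~\ref{appl} gives applications, and Section~\ref{concl} concludes.

\section{Estimates on levels and ratios at finite size}\label{prelim}

Constants may depend on $\beta,V,m$ and on fixed exponents. We write $O(K^{-\infty})$ for a quantity bounded by $C_kK^{-k}$ for every $k$. Since $L^1$ norms of densities do not depend on coordinates, we use the variables $t_a=\log r_a$ in all proofs.

\subsection{Known results}

Let $G_N(z)=N^{-1}\sum_k(\lambda_k-z)^{-1}$ and $G(z)=\int(E-z)^{-1}\varrho(E)dE$. We use the following facts, valid for all $\beta>0$.

\emph{Local law} \cite[Theorem 1.1, Corollary 1.6]{BMP}. There is $\eta_0>0$ such that for $z=E+i\eta$ with $E\in[A,B]$ and $0<\eta\le\eta_0$, for $q\ge1$, and for $0\le x\le N^{2/3}$,
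\begin{equation}\label{locallaw}
\|G_N(z)-G(z)\|_{L^q}\le\frac{C_q}{N\eta},\qquad
\mathbb P\big(\max(A-\lambda_1,\lambda_N-B)>xN^{-2/3}\big)\le Ce^{-cx^{3/4}} .
\end{equation}

\emph{Bulk limit} \cite{VV}. At each bulk energy, the rescaled $\beta$-Hermite ensemble converges in law to the simple stationary process Sine$_\beta$.

\emph{Edge limit} \cite{RRV,BFG}. For fixed $k$, the vector $N^{2/3}(\lambda_i-A)_{i\le k}$ converges in law to a positive constant times the first $k$ Airy$_\beta$ points. These points are almost surely distinct. The reflected statement holds at $B$.

We also need standard properties of the equilibrium measure \cite[Section 2.1]{BMP}:
\begin{equation}\label{EL}
\tfrac12V'(E)=\mathrm{p.v.}\!\int\frac{\varrho(E')dE'}{E-E'},\qquad
\big|G(E+i\eta)+\tfrac12V'(E)\big|\le C\sqrt{\mathrm{dist}(E,\{A,B\})+\eta},
\end{equation}
for $E$ in the support and $\eta\le\eta_0$. By (V2), $\varphi(\xi)$ is near the left edge an analytic function of $(\xi/N)^{2/3}$ with nonzero derivative, and similarly on the right. Therefore, when $\min(\xi,N-\xi)\asymp L$,
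\begin{equation}\label{phi}
\varphi'(\xi)\asymp \eta_L/L,\qquad |\varphi^{(k)}(\xi)|\le C_k\,\eta_L L^{-k}\quad(k\ge1),\qquad \eta_L=(L/N)^{2/3}.
\end{equation}

\subsection{Rigidity at a given distance from the edges}

Put $D(E)=\#\{k:\lambda_k\le E\}-\cN(E)$ and $d(E)=\min(\cN(E),N-\cN(E))$. We need a bound whose losses depend on $d(E)$ rather than on $N$.

\begin{lemma}\label{rig}
One has $\|D(E)\|_{L^q}\le C_q\log(2+d(E))$. For each $\epsilon>0$, the event
\[
\Omega_{L,\epsilon}=\{|D(E)|\le(L+d(E))^\epsilon\text{ for all }E\in\mathbb R\}
\]
has probability $1-O(L^{-\infty})$, uniformly in $N$.
\end{lemma}

\begin{proof}
We may take $N$ large. By monotonicity and reflection, it suffices to treat $E\ge A$ with $\cN(E)\le N/2$. For $z=E+i\eta$ define $Y(z)=\int\operatorname{arccot}\frac{\lambda-E}{\eta}\,dD(\lambda)$, with $\operatorname{arccot}\in(0,\pi)$. Then $|\nabla Y|=N|G_N-G|$. The inequality
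\[
\Big|\operatorname{arccot}x-\pi\mathbf 1_{x\le0}-\frac{x}{1+x^2}\Big|\le \frac{C}{1+x^2}
\]
gives $|\pi D(E)-Y(z)|\le CN\eta\,(|G_N-G|+\operatorname{Im}G)$. At the height $\eta(E)=N^{-2/3}(1+d(E))^{-1/3}$, this has bounded moments by \eqref{locallaw} and \eqref{EL}.

Join $A+i\eta(A)$ to $E+i\eta(E)$ by two vertical segments and a horizontal one at height $\min(\eta_0,\max(E-A,N^{-2/3}))$. On this path $\int|dz|/\operatorname{Im}z\le C\log(2+d(E))$. Hence $D(E)-D(A)$ satisfies the stated moment bound. With $X=N^{2/3}(A-\lambda_1)_+$ we have
\[
0\le D(A)\le\min\big(N,\ (1+X^2)N^{1/3}\operatorname{Im}G_N(A+iN^{-2/3})\big),
\]
which has bounded moments by \eqref{locallaw}.

For the last assertion, apply Markov's inequality at the points $\varphi(k)$, $0\le k\le N$, and sum over $k$. Monotonicity of the counting functions extends the bound to all $E$.
\end{proof}

\subsection{Smoothness of the joint densities}

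Fix an even Schwartz function $\omega$ on $\mathbb R^m$ whose Fourier transform equals $1$ near the origin. Put $\omega_\delta=\delta^{-m}\omega(\cdot/\delta)$.

\begin{lemma}\label{smooth}
For $1/N\le\delta\le1$ and every $k$, one has $\|\cp_{N,j}-\cp_{N,j}*\omega_\delta\|_1\le C_k\big(\delta\log^2(2+\hat\jmath)\big)^k$.
\end{lemma}

\begin{proof}
Write $\Lambda=\log(2+\hat\jmath)$. We may assume that $\delta\Lambda^2$ is small and that $j\le N/2$. Set
\[
T=(\Lambda/\delta)^{1/3},\qquad \eta=TN^{-2/3}j^{-1/3},\qquad \gamma=\varphi(j),\qquad z=\gamma+i\eta .
\]
Let $\mathcal B$ be the event that $\lambda_j$ and $\lambda_{j+m+1}$ lie within $\eta$ of $\gamma$. If $\mathcal B$ fails, then $|D(\gamma+\eta)|\ge cT$, or $|D(\gamma-\eta/2)|\ge cT$, or $\lambda_1<A-c(T/N)^{2/3}$. Lemma~\ref{rig} and \eqref{locallaw} give $\mathbb P(\mathcal B^c)\le C_k(\Lambda/T)^k$ for every $k$.

On $\mathcal B$, condition on all levels except $\lambda_{j+1},\dots,\lambda_{j+m}$. Let $e^{\Psi(t)}$ be the conditional density of the logarithmic ratios. The $m+1$ spacings have fixed sum and are proportional to $e^{t_1+\dots+t_a}$, $0\le a\le m$. Every $t$-derivative of a spacing is thus at most a constant times that spacing. The Jacobian is proportional to the product of the spacings. So its logarithm, and each term $\log|\lambda_i-\lambda_l|$, has bounded $t$-derivatives of every positive order.

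Let $\lambda_i$ be a moving level and $\lambda_l$ a fixed one. The derivatives of
\[
\log|\lambda_i-\lambda_l|+\lambda_i\operatorname{Re}(\lambda_l-z)^{-1}
\]
are $O(\eta^2/|\lambda_l-z|^2)$. This follows from the preceding bound if $|\lambda_l-\gamma|\le2\eta$, and from Taylor's formula otherwise. The derivatives of $NV(\lambda_i)-NV'(\gamma)\lambda_i$ are $O(N\eta^2)$. Summing, we get for every multi-index $\alpha\ne0$
\[
|\partial^\alpha\Psi|\le C_\alpha\big(1+N\eta^2+N\eta\,|G_N(z)+\tfrac12V'(\gamma)|\big).
\]
By \eqref{locallaw} and \eqref{EL}, all $L^q$ norms of the right side are $O(T^2)$.

The part of $\cp_{N,j}$ carried by $\mathcal B$ therefore has $k$th derivatives of $L^1$ norm $O(T^{2k})$. All moments of $\omega$ of positive order vanish, so convolution changes this part by $O((\delta T^2)^k)$. Finally, $\delta T^2=\Lambda/T=(\delta\Lambda^2)^{1/3}$ and $k$ is arbitrary.
\end{proof}

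\section{Reduction to a gas of constant density}\label{flat}

\subsection{The reference gas}

Fix $0<\varepsilon\le10^{-3}$. For a large integer $K$, put $\ell=K^\varepsilon$ and $I=\{-K,\dots,K\}$. A \emph{boundary condition} is a sequence $y=(y_j)_{j\in\mathbb Z\setminus I}$ with $|y_j-j|\le\ell$, and with $y_j=j$ for all but finitely many $j$. We write $x_j=y_j$ for $j\notin I$. Define a probability measure $\nu_y\propto e^{-\beta H}dx$ on $\mathbb R^I$ by
\begin{equation}
H={\sum_{i<j}}'\big[g(x_j-x_i)-g(j-i)\big],\qquad g(s)=-\log s\ \ (s>0),\qquad g(s)=+\infty\ \ (s\le0).
\end{equation}
The prime restricts the sum to pairs that meet $I$. Conditionally convergent sums and integrals are taken symmetrically at infinity. Expectation under $\nu_y$ is denoted by $\E_y$, and by $\E_0$ for the lattice condition $y_j=j$. We also set $\Delta(x)=\max_{i\in I}|x_i-i|$.

\subsection{Unfolding a spectral window}

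\begin{lemma}\label{unfold}
Let $L\le\min(j_0,N-j_0)\le3L$ and $K\ell^2\le L\le K^4$. Put $x_i=\cN(\lambda_{j_0+i})-j_0$, and condition on the levels with $i\notin I$. Outside an event of probability $O(K^{-\infty})$, the conditional law $\tilde\nu$ of $(x_i)_{i\in I}$ satisfies
\[
\tilde\nu(\Delta>\ell/4)=O(K^{-\infty}),\qquad \tilde\nu\propto e^{\Xi}\nu_y .
\]
Here $|y_j-j|\le\ell/4$, and $\Xi$ is smooth on $[-2K,2K]^I$ and vanishes at $x_i=i$. Moreover $\partial_i\Xi(x)=\Gamma_x(x_i)$, where
\begin{equation}\label{force}
|\Gamma_x^{(k)}(\xi)|\le C_k(\ell+\Delta(x))L^{-1-k}\qquad(|\xi|\le2K,\ k\ge0).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Omega=\Omega_{L,\varepsilon/5}$. By Lemma~\ref{rig} and Markov's inequality, we may assume that its conditional probability is $1-O(K^{-\infty})$. On $\Omega$ we have $|x_i-i|\le\ell/4$ for $|i|\le L'=\lfloor L/4\rfloor$. Choose $y_i=x_i$ for $K<|i|\le L'$ and $y_i=i$ beyond.

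Shift the argument of $\varphi$ by $j_0$, and put
\[
J(\xi,\zeta)=\partial_\xi\log\frac{\varphi(\xi)-\varphi(\zeta)}{\xi-\zeta},\qquad U=[-L'-\tfrac12,L'+\tfrac12].
\]
The singular factors of $\tilde\nu$ and $\nu_y$ coincide, so the logarithm $\Xi$ of their quotient is smooth. Differentiate it and use the first identity of \eqref{EL}. This gives $\partial_i\Xi=\Gamma_x(x_i)$ with
\begin{align*}
\frac{\Gamma_x(\xi)}{\beta}={}&\Big[\sum_{|k|\le L'}J(\xi,x_k)-\int_UJ(\xi,\zeta)d\zeta\Big]+\Big(\frac1\beta-\frac12\Big)\frac{\varphi''(\xi)}{\varphi'(\xi)}\\
&-\Big[\sum_{|k|>L'}\frac1{\xi-k}-\int_{\mathbb R\setminus U}\frac{d\zeta}{\xi-\zeta}\Big]+\varphi'(\xi)\int\frac{d\mu(E)}{\varphi(\xi)-E}.
\end{align*}
Here $\mu=\sum_{|k|>L'}\delta_{\lambda_{j_0+k}}-\mathbf 1_{E\notin\varphi(U)}\,d\cN(E)$.

By \eqref{phi}, derivatives of $J$ of order $k$ are $O(L^{-1-k})$. The first three terms therefore satisfy \eqref{force}. The measure $\mu$ is supported at distance at least $c\eta_L$ from $\varphi(\xi)$. On $\Omega$, its distribution function is at most
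\[
2|D(E)|+2\le C\ell\big(1+|E-\varphi(\xi)|/\eta_L\big)^{1/2}
\]
in absolute value. Integration by parts on each side of the window, together with \eqref{phi}, gives \eqref{force} for the last term.
\end{proof}

\begin{lemma}\label{flatrig}
Uniformly over all boundary conditions, $\nu_y(\Delta>2\ell)=O(K^{-\infty})$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{unfold} to the Hermite ensemble with $j_0=L=K^4$ and $N=2L$. Then $|\Xi|\le CK^3/L$ everywhere. So there is one boundary condition $y^0$ with $|y^0_j-j|\le\ell/4$ and $\nu_{y^0}(\Delta>\ell/4)=O(K^{-\infty})$.

Any $y$ satisfies $y\le y'=y^0+5\ell/4$. Let $p$ be the density of $\nu_y$, and $p'$ that of $\nu_{y^0}$ translated by $5\ell/4$, which has exterior points $y'$. Convexity of $g$ gives $p'(x\vee x')\,p(x\wedge x')\ge p'(x')\,p(x)$. By the Holley--Preston theorem \cite{Pr}, this inequality implies that $p'$ stochastically dominates $p$. This bounds $\max_i(x_i-i)$. The opposite bound is symmetric.
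\end{proof}

\section{Dependence of ratios on the boundary condition}\label{key}

\subsection{General result}

We use two spaces of functions of $m+1$ positive spacings. The space $\cQ$ consists of $C^1$ functions $q$ with finite norm
\[
\sup\frac{|q|+\sum_a|s_a\partial_aq|}{1+\sum_as_a}.
\]
The space $\cR\subset\cQ$ consists of functions of the ratios alone, with the $C^1$ norm in the variables $t_a$.

Let $\theta_1$ and $\theta_2$ be piecewise linear functions of $\Delta$, falling from $1$ to $0$ on $[2\ell,3\ell]$ and $[3\ell,4\ell]$ respectively. With $s_j=x_{j+1}-x_j$, consider
\begin{equation}\label{Z}
Z=\theta_1\sum_{|j|\le K/10}q_j(s_j,\dots,s_{j+m}),\qquad
\delta_K=\begin{cases}\ell^2K^{1/2}&\text{if all }\|q_j\|_\cQ\le1,\\ \ell^2K^{-1/10}&\text{if all }\|q_j\|_\cR\le1.\end{cases}
\end{equation}
The functions $q_j$ may depend on $j$ in any way.

\begin{proposition}\label{bc}
For every boundary condition, $|\E_yZ-\E_0Z|\le C\delta_K$. For $y$ and $\Xi$ as in Lemma~\ref{unfold}, also $|\mathrm{Cov}_y(Z,\theta_2e^\Xi)|\le C\delta_K$.
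\end{proposition}

For ratios the bound tends to zero, although $Z$ has of order $K$ terms. The proof occupies the rest of this section.

\subsection{Representation of covariances}

To treat all $\beta>0$ we regularize the interaction. Take a smooth convex $g_1$, equal to $-\log s$ for $s\ge1$ and affine for $s\le0$. Replace $g$ by $g_\tau(s)=g_1(s/\tau)-\log\tau$, and replace $s_j$ by $\max(s_j,\tau)$ in $Z$. Add $\sum_{i\in I}\Theta(x_i)$ to $H$, where $\Theta$ is smooth and convex, vanishes on $[-2K,2K]$, and has $\Theta''=1$ outside $[-3K,3K]$. Put $c_{ij}=c_{ji}=g_\tau''(x_j-x_i)$ for $i<j$. Then
\begin{equation}\label{cij}
0\le c_{ij}\le\frac{C}{\tau^2+(x_i-x_j)^2},\qquad k_i:=\sum_{j\notin I}c_{ij}+\Theta''(x_i)\ge\frac cK\qquad(i\in I).
\end{equation}
For $|x_i|\le3K$, the lower bound comes from the indices $4K\le j\le5K$.

In this section $\E$ refers to the regularized measure, and $o(1)$ refers to $\tau\to0$ at fixed $K$. Let $s$ be any of the $2K+2$ consecutive spacings, including those to the nearest exterior points. The density is at most $C_{K,y}(1+|x|)^{C_{K,y}}e^{-\beta\sum\Theta(x_i)}e^{-\beta g_\tau(s)}$. Here the distant lattice points have been paired using convexity. By dominated convergence, the measure tends to $\nu_y$ in total variation. Also $\int_{s<\tau}e^{-\beta g_\tau}=C\tau^{1+\beta}$, so the event $\cC_\tau$ that some such spacing is below $\tau$ has probability $O(\tau^{1+\beta})$. Both statements are uniform along a segment of boundary conditions.

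Consequently, \emph{an integrand of size $O(1/\tau)$ contributes $o(1)$ on $\cC_\tau$}. Off $\cC_\tau$, the interaction is exactly logarithmic.

A \emph{field} is a family $u=(u_i)_{i\in\mathbb Z}$. For $i\in I$, $u_i$ is a function of $x$ in the Sobolev space $H^1$ of the regularized measure. For $i\notin I$, the $u_i$ are constants, all but finitely many zero. The field is \emph{interior} if these constants all vanish. Put $\|u\|^2=\E\sum_{i\in I}u_i^2$ and
\begin{equation}
\cE(u,v)=\E\Big[\sum_{i\in I}\big(\nabla u_i\cdot\nabla v_i+\beta\Theta''(x_i)u_iv_i\big)+\beta{\sum_{i<j}}'c_{ij}(u_i-u_j)(v_i-v_j)\Big].
\end{equation}
We write $\cE(u)=\cE(u,u)$. By \eqref{cij}, interior fields satisfy
\begin{equation}\label{poinc}
\|u\|^2\le CK\,\cE(u).
\end{equation}
Hence for bounded $h$ there is a unique interior solution of
\begin{equation}\label{weak}
\cE(u,\psi)=\E\sum_{i\in I}h_i\psi_i\qquad\text{for all interior }\psi .
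\end{equation}

The regularized Hamiltonian is smooth and uniformly convex, with bounded Hessian. The Helffer--Sj\"ostrand formula \cite{HS,NS} then states that for Lipschitz $Z$ and $Y$,
\begin{equation}\label{HS}
\mathrm{Cov}(Z,Y)=\E[\nabla Z\cdot u],\qquad\text{where $u$ is the interior solution for }h=\nabla Y .
\end{equation}
The solution of \eqref{weak} is $u(x)=\int_0^\infty\E_x[W_t\,h(X_t)]dt$. Here $X_t$ is the diffusion with generator $\sum_i(\partial_i^2-\beta\partial_iH\,\partial_i)$, and $\dot W=-\beta W\operatorname{Hess}H(X_t)$ with $W_0=1$. The off-diagonal entries of the Hessian are $-c_{ij}$, so $W$ has nonnegative entries. The row sums of the Hessian are $k_i$. This gives the maximum principle
\begin{equation}\label{max}
|h_i|\le M\beta k_i\ \text{ for all }i,x\quad\Longrightarrow\quad|u_i|\le M\ \text{ for all }i,x.
\end{equation}

For Lipschitz multipliers $\zeta_i(x)$ vanishing for $i\notin I$, expanding the products gives
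\begin{align}
\cE(\zeta u,\psi)-\cE(u,\zeta\psi)&=\E\sum_i\nabla\zeta_i\cdot(u_i\nabla\psi_i-\psi_i\nabla u_i)+\beta\,\E{\sum_{i<j}}'c_{ij}(\zeta_i-\zeta_j)(u_j\psi_i-u_i\psi_j),\label{loc1}\\
\cE(\zeta u)-\cE(u,\zeta^2u)&=\E\sum_i|\nabla\zeta_i|^2u_i^2+\beta\,\E{\sum_{i<j}}'c_{ij}(\zeta_i-\zeta_j)^2u_iu_j.\label{loc2}
\end{align}
We mostly take $\zeta_i=\chi(x_i)$, where $\chi$ is a smooth cutoff on scale $K$ supported in $[-3K/4,3K/4]$. In that case $\sum_jc_{ij}(\zeta_i-\zeta_j)^2\le C/K$ for every configuration. By \eqref{poinc}, it follows that $\cE(\chi\psi)\le C\cE(\psi)$ for interior $\psi$.

\subsection{Smoothing in the positions of the levels}

Let $R=K^{4/5}$ and $p(\xi)=R^{-1}p_1(\xi/R)$. Here $p_1$ is smooth, even and supported in $[-1,1]$, with $\int p_1=1$ and $\int\xi^2p_1=0$. Define the symmetric operator
\begin{equation}
(\Pi w)_i=\sum_jp_{ij}w_j,\qquad p_{ij}=p(x_i-x_j).
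\end{equation}
On $\cG=\{\Delta\le4\ell\}$, the counting function of $(x_k)_{k\in\mathbb Z}$ differs from the identity by $O(\ell)$. Thus, for $F$ vanishing at infinity,
\begin{equation}\label{riemann}
\Big|\sum_kF(x_k)-\int F\Big|\le C\ell\int|F'|\qquad\text{on }\cG .
\end{equation}
Suppose that $|F^{(k)}|\le K^{-k}$ for $0\le k\le4$, within distance $R$ of $x_i$. Apply \eqref{riemann} to $p(x_i-\cdot)F$, and use Taylor's formula with $(R/K)^4=1/R$. We obtain
\begin{equation}\label{repro}
\Big|F(x_i)-\sum_jp_{ij}F(x_j)\Big|\le C\ell/R\qquad\text{on }\cG .
\end{equation}

\begin{lemma}[Commutator estimate]\label{comm}
Let $w$ and $\psi$ be interior fields, bounded uniformly in $\tau$. Suppose that their $i$th components vanish unless $x\in\cG$ and $|x_i|\le3K/4$. Then
\[
|\cE(\Pi w,\psi)-\cE(w,\Pi\psi)|\le C\ell K^{-3/5}\,\cE(w)^{1/2}\cE(\psi)^{1/2}+o(1).
\]
\end{lemma}

\begin{proof}
The fields $\Pi w$ and $\Pi\psi$ are interior, and $\Theta$ vanishes on $\cG$. Write $p'_{ij}=p'(x_i-x_j)$ and $B_{ij}=\sum_{k\ne i}c_{ik}(p_{ij}-p_{kj})$. The difference to be estimated equals
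\begin{equation}\label{c1}
\E\sum_{i,j}p'_{ij}\big[w_j(\partial_i-\partial_j)\psi_i-\psi_i(\partial_i-\partial_j)w_j\big]+\beta\,\E\sum_{i,j}\psi_i(B_{ij}-B_{ji})w_j .
\end{equation}
On $\cG\setminus\cC_\tau$ we have $\partial_iH=-\sum_{k\neq i}(x_i-x_k)^{-1}$. Therefore
\[
B_{ij}=-p'_{ij}\,\partial_iH+\sum_{k\ne i}F_{ij}(x_k),\qquad F_{ij}(\xi)=\frac{p_{ij}-p(\xi-x_j)-p'_{ij}\,(x_i-\xi)}{(x_i-\xi)^2}.
\]
The function $F_{ij}$ is smooth, and by scaling $\int|F_{ij}'|\le CR^{-3}(1+|x_i-x_j|/R)^{-2}$. Since $p$ is even, reflection about $(x_i+x_j)/2$ gives $\int F_{ij}=\int F_{ji}$. So \eqref{riemann} yields
\begin{equation}\label{c2}
B_{ij}-B_{ji}=-p'_{ij}(\partial_iH+\partial_jH)+O\big(\ell R^{-3}(1+|x_i-x_j|/R)^{-2}\big).
\end{equation}
On $\cG\cap\cC_\tau$, both $B_{ij}$ and $\partial_iH$ are $O(1/\tau)$, which costs $o(1)$. The error matrix in \eqref{c2} has absolute row and column sums $O(\ell R^{-2})$. It contributes at most $C\ell R^{-2}\|w\|\|\psi\|$.

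In the main term of \eqref{c2}, integrate by parts using $\E[\beta\partial_iH\,X]=\E[\partial_iX]$ and $(\partial_i+\partial_j)p'_{ij}=0$. The result is $-\E\sum p'_{ij}(\partial_i+\partial_j)(\psi_iw_j)$. When we add the first sum of \eqref{c1}, the terms with $\partial_i\psi_i$ and $\partial_jw_j$ cancel. What remains is
\[
-2\,\E\sum_{i,j}p'_{ij}\,(w_j\,\partial_j\psi_i+\psi_i\,\partial_iw_j).
\]
On $\cG$ one has $\sum_i(p'_{ij})^2\le CR^{-3}$. By the Cauchy--Schwarz inequality in the pair $(i,j)$, this expression is at most
\[
CR^{-3/2}\big(\|w\|\,\cE(\psi)^{1/2}+\|\psi\|\,\cE(w)^{1/2}\big).
\]
Now use \eqref{poinc} and $K^{1/2}R^{-3/2}\le KR^{-2}=K^{-3/5}$.
\end{proof}

\subsection{Response to a smooth force}

\begin{lemma}\label{resp}
Let $u$ be a field, not necessarily interior, that satisfies \eqref{weak}. Assume $|u_i|\le M$ for all $i\in\mathbb Z$ and $|h_i|\le M/K$, with $M$ independent of $\tau$. Assume also that for $x\in\cG$ one has $h_i(x)=h_x(x_i)$, where $|h_x^{(k)}|\le MK^{-1-k}$ on $[-2K,2K]$ for $0\le k\le4$. Then
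\[
|\E[\nabla Z\cdot u]|\le CM\delta_K/\ell+o(1).
\]
\end{lemma}

\begin{proof}
\emph{Localization.} Take $\chi_1$ equal to $1$ on $[-K/2,K/2]$ and supported in $[-3K/4,3K/4]$. Equations \eqref{weak} and \eqref{loc2} give $\cE(\chi_1u)\le CM^2$. By Lemma~\ref{flatrig}, for small $\tau$ the gradients of $\theta_1,\theta_2$ vanish outside an event of probability $O(K^{-\infty})$. Hence
\begin{equation}\label{w}
w=\theta_2\chi_1u\qquad\text{satisfies}\qquad\cE(w)\le CM^2 .
\end{equation}
Where $\theta_1>0$, we have $u_i=w_i$ at all indices occurring in the sum in \eqref{Z}. The contribution of $\nabla\theta_1$ is $O(MK^{-\infty})$, and that of $\cC_\tau$ is $o(1)$. In the case of $\cQ$, the rest is at most
\[
C\ell\;\E\Big[\mathbf 1_{\cC_\tau^c}\sum_{|j|\le K/9}\frac{|w_{j+1}-w_j|}{s_j}\Big]\le C\ell K^{1/2}\cE(w)^{1/2}.
\]
This proves the claim for $\cQ$. We turn to $\cR$.

\emph{The equation for $w$.} Let $\psi$ satisfy $|\psi_i|\le CM$ and $\cE(\psi)\le K^CM^2$. Suppose that $\psi_i=0$ unless $x\in\cG$ and $|x_i|\le K/3$. Apply \eqref{loc1} first with $\theta_2$ and then with $\chi_1$. The terms containing $\nabla\theta_2$ are negligible by Cauchy--Schwarz, and those containing $\chi_1'$ vanish. We get
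\begin{equation}\label{weq}
\cE(w,\psi)=\E\sum_i\tilde h_x(x_i)\psi_i+O(M^2K^{-\infty}),\qquad
\tilde h_x(\xi)=\theta_2\Big[h_x(\xi)+\beta\sum_j\frac{(1-\chi_1(x_j))u_j}{(\xi-x_j)^2}\Big].
\end{equation}
For $|\xi|\le K/3$ and $k\le4$, one has $|\tilde h_x^{(k)}(\xi)|\le CMK^{-1-k}$.

\emph{The rough part of $w$.} Put $v=(1-\Pi)w$, so that $|v_i|\le CM$. Take $\chi$ equal to $1$ on $[-K/5,K/5]$ and supported in $[-K/4,K/4]$. We claim that
\begin{equation}\label{rough}
X:=\cE(\chi v)^{1/2}\le C\ell MK^{-3/5}+o(1).
\end{equation}
The field $\psi=(1-\Pi)(\chi^2v)$ is admissible in \eqref{weq}. Indeed $\Pi$ produces a Lipschitz function of position, so the crude energy bound follows from \eqref{cij} and \eqref{w}. Moving $1-\Pi$ onto $\tilde h_x$ and using \eqref{repro} and \eqref{poinc}, we find
\[
|\cE(w,\psi)|\le C(\ell/R)MX+O(M^2K^{-\infty}).
\]
The difference between $\cE(v,\chi^2v)$ and $\cE(w,\psi)$ is the commutator of Lemma~\ref{comm} for the pair $(w,\chi^2v)$. Thus
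\begin{equation}\label{r1}
|\cE(v,\chi^2v)|\le C\ell K^{-3/5}MX+O(M^2K^{-\infty})+o(1).
\end{equation}

Next, put $S(\xi,\zeta)=(\chi(\xi)-\chi(\zeta))^2/(\xi-\zeta)^2$. This kernel is smooth, also on the diagonal, and its derivatives of order $k$ are $O(K^{-2-k})$. Equation \eqref{loc2} gives
\begin{equation}\label{r2}
X^2\le\cE(v,\chi^2v)+CK^{-2}\|v\|^2+\frac\beta2\,\E\sum_{i,j}S(x_i,x_j)v_iv_j+o(1).
\end{equation}
By \eqref{repro} and the symmetry of $\Pi$, we have $|\sum_iF(x_i)v_i|\le CKM\ell/R$ whenever $|F^{(k)}|\le K^{-k}$ for $k\le4$. Apply this to $\partial_\xi^kS(\xi,\cdot)$ for $k\le4$, and then in the variable $\xi$. The double sum in \eqref{r2} is thus $O(M^2\ell^2R^{-2})$.

To bound $\|v\|$, write $v_i=\sum_jp_{ij}(w_i-w_j)+O(\ell/R)|w_i|$. Off $\cC_\tau$ we have $c_{ij}\ge R^{-2}$ whenever $p_{ij}\ne0$ and $i\neq j$. So the square of the sum is at most $CR\sum_jc_{ij}(w_i-w_j)^2$. By \eqref{w}, $\|v\|^2\le CRM^2+o(1)$. Since $R/K^2=K^{-6/5}$, Eqs.~\eqref{r1} and \eqref{r2} give
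\[
X^2\le C\ell K^{-3/5}MX+CM^2K^{-6/5}+o(1).
\]
This proves \eqref{rough}.

\emph{Action on ratios.} The derivative of $\log(s_{j+1}/s_j)$ along a field $a$ is
\begin{equation}\label{dlog}
\frac{a_{j+2}-a_{j+1}}{s_{j+1}}-\frac{a_{j+1}-a_j}{s_j}.
\end{equation}
At the relevant indices we have $u=\Pi w+\chi v$ wherever $\theta_1>0$. We work off $\cC_\tau$. For $a=\chi v$, the expected sum of the absolute values of \eqref{dlog} is at most
\[
CK^{1/2}X\le C\ell MK^{-1/10}+o(1).
\]
For $a=\Pi w$, we have $a_i=F(x_i)$ with $F=\sum_jp(\cdot-x_j)w_j$ and $|F''|\le CMR^{-2}$. Then \eqref{dlog} is at most $CMR^{-2}(s_j+s_{j+1})$ in absolute value. Its sum is $O(MK^{-3/5})$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{bc}]
Interpolate along $y_j+\alpha(j-y_j)$, $0\le\alpha\le1$. Then $\partial_\alpha\E Z=\mathrm{Cov}(Z,-\beta\partial_\alpha H)$. In \eqref{HS} this corresponds to $h_i=\beta\sum_{j\notin I}c_{ij}(j-y_j)$, so $|u_i|\le\ell$ by \eqref{max}. Extend $u$ by $u_j=j-y_j$ for $j\notin I$. The extended field solves \eqref{weak} with $h=0$. Apply Lemma~\ref{resp} with $M=\ell$, integrate over $\alpha$, and let $\tau\to0$. This proves the first assertion.

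For the second, \eqref{force} gives $|\Xi|\le CK\ell^2/L\le C$ on $\cG$. Split
\[
\nabla(\theta_2e^\Xi)=\theta_2e^\Xi\nabla\Xi+e^\Xi\nabla\theta_2,
\]
and solve \eqref{weak} for each part. By \eqref{force} and \eqref{max}, Lemma~\ref{resp} applies to the first part with $M=C$. The solution $u'$ for the second part is bounded uniformly in $\tau$. It satisfies $\cE(u')=O(K^{-\infty})$ by \eqref{poinc} and Lemma~\ref{flatrig}. Its contribution is at most $K^C\cE(u')^{1/2}+o(1)$. Let $\tau\to0$.
\end{proof}

\section{Joint densities of ratios for large matrix size}\label{proofs}

From now on $\varepsilon=10^{-3}$ and $K$ is a power of $2$.

\subsection{Unfolded spacings}

\begin{proposition}\label{window}
In the setting of Lemma~\ref{unfold}, evaluate $Z$ on the unfolded levels of the original ensemble. Then $|\E Z-\sum_j\langle q_j\rangle_\beta|\le C\delta_K$.
\end{proposition}

\begin{proof}
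Put $Y=\theta_2e^\Xi$. Since $\theta_1\theta_2=\theta_1$,
\[
\frac{\tilde\nu(Z)}{\tilde\nu(\theta_2)}=\E_yZ+\frac{\mathrm{Cov}_y(Z,Y)}{\E_yY}.
\]
Here $\tilde\nu(\theta_2)=1-O(K^{-\infty})$ and $\E_yY\ge c$. Proposition~\ref{bc} therefore gives $\E Z=\E_0Z+O(\delta_K)$.

Let $\mu_j^K$ be the law of $(s_j,\dots,s_{j+m})$ under the lattice boundary condition. Let $\|\cdot\|'$ be the dual norm of $\cQ$ or of $\cR$, as appropriate. In the gas of size $2K$, condition on the points outside $z+I$, where $z$ is an integer with $|z|\le K$. By Lemma~\ref{flatrig} with $\varepsilon/2$, the result is a translate of some $\nu_y$, except with probability $O(K^{-\infty})$. The $q_j$ in Proposition~\ref{bc} are arbitrary, so
\[
\sum_{|j|\le K/10}\|\mu^{2K}_{z+j}-\mu^K_j\|'\le C\delta_K .
\]
Let $\bar\mu^K$ be the average of $\mu_j^K$ over $|j|\le K/10$. Sum the inequality over $z$, keep the terms with $|z+j|\le K/5$, and divide by $K$. This gives
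\[
\sum_{|j|\le K/10}\|\mu_j^K-\bar\mu^{2K}\|'\le C\delta_K,\qquad\text{hence}\qquad\|\bar\mu^K-\bar\mu^{2K}\|'\le C\delta_K/K .
\]
The last bound decays geometrically along powers of $2$. So $\bar\mu^K$ converges to a functional $\cS$ that does not depend on $V$, and $\sum_j\|\mu_j^K-\cS\|'\le C\delta_K$. This is the proposition with $\cS$ in place of $\langle\cdot\rangle_\beta$.

To identify $\cS$, take the Hermite ensemble and $0\le q\in\cQ$. Average $q$ over the unfolded spacings with $N/3\le j\le2N/3$, on the event $\Omega_{N,\varepsilon/5}$. By what we have just proved, the expectation tends to $\cS(q)$. On that event the average is at least
\[
\frac3N\int_{N/3+\sqrt N}^{2N/3-\sqrt N}\ \sum_{j:\ \xi<\cN(\lambda_j)<\xi+1}q(s_j,\dots,s_{j+m})\,d\xi .
\]
The bulk limit and Fatou's lemma give $\cS(q)\ge\langle q\rangle_\beta$. For $q_0=1+\sum_as_a$, both sides equal $m+2$, because the mean spacing is $1$. Apply the inequality to $q_0\pm q$ with $\|q\|_\cQ\le1$. It follows that $\cS=\langle\cdot\rangle_\beta$.
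\end{proof}

\subsection{Original levels: proof of Theorem \ref{T1}}

Put $e_{N,j}=\cp_{N,j}-\rho_\infty-b_j\sigma$. Let $\|\cdot\|_*$ be the dual of the $C^2$ norm in the variables $t$. We first show that
\begin{equation}\label{weakest}
\sum_{L\le\hat\jmath\le2L}\|e_{N,j}\|_*\le CL^{-1/11}.
\end{equation}
We may take $L$ large. Choose $K\asymp L^{0.997}$, so that $K\ell^2\le L$. Cover the indices by $O(L/K)$ windows $|j-j_0|\le K/10$.

In such a window, and where $\theta_1>0$, Eq.~\eqref{phi} gives
\[
\log(\lambda_{i+1}-\lambda_i)=\log s_i+\log\varphi'\Big(\frac{\cN(\lambda_i)+\cN(\lambda_{i+1})}2\Big)+O(\ell^2L^{-2}).
\]
Here $s_i=\cN(\lambda_{i+1})-\cN(\lambda_i)$. Hence, for $j\le i<j+m$,
\[
\log r_i=\log\frac{s_{i+1}}{s_i}+b_j\,\frac{s_i+s_{i+1}}2+O(\ell^2L^{-2}).
\]
Let $\|f_j\|_{C^2}\le1$. The value of $f_j$ on the original ratios is then the value of $f_j+b_j\dot f_j$ on the unfolded spacings, up to $O(\ell^2L^{-2})$. We have $\|\dot f_j\|_\cQ\le C$ and $|b_j|\le C/L$. Apply Proposition~\ref{window} to $f_j$ in $\cR$ and to $Lb_j\dot f_j$ in $\cQ$. The left side of \eqref{weakest} is thus at most
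\[
C\frac LK\,\ell^2\Big(K^{-1/10}+\frac{K^{1/2}}L+\frac K{L^2}\Big)\le CL^{-1/11}.
\]

Next we show that $\rho_\infty$ and $\sigma$ are smooth. Given a small $\delta$ and an integer $k\ge1$, take the Hermite ensemble with $N=\lceil\delta^{-k}\rceil$. By \eqref{weakest}, each of the ranges $[N/8,N/4]$ and $[3N/4,7N/8]$ contains an index with $\|e_{N,j}\|_*\le CN^{-12/11}$. The two values of $b_j$ have opposite signs and are of order $1/N$. We can therefore solve for $\rho_\infty$ and $\sigma$. Each is a combination of two densities $\cp_{N,j}$ with coefficients $O(N)$, up to an error $O(N^{-1/11})$ in $\|\cdot\|_*$.

Now $\|e*\omega_\delta\|_1\le C\delta^{-2}\|e\|_*$ for any $e$. With Lemma~\ref{smooth}, this gives for every $k'$
\[
\|\sigma*(\omega_\delta-\omega_{2\delta})\|_1\le C_{k'}N(\delta\log^2N)^{k'}+C\delta^{-2}N^{-1/11}.
\]
The same holds for $\rho_\infty$. Choosing $k$ and then $k'$ large makes the right side smaller than any given power of $\delta$. Summing over dyadic $\delta$, we find that $\rho_\infty,\sigma\in L^1$, and that for every $k$
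\[
\|\rho_\infty-\rho_\infty*\omega_\delta\|_1+\|\sigma-\sigma*\omega_\delta\|_1\le C_k\delta^k .
\]

Finally, for $L\le\hat\jmath\le2L$ take $\delta=L^{-1/1000}$. The last bound and Lemma~\ref{smooth} give
\[
\|e_{N,j}\|_1\le C\delta^{-2}\|e_{N,j}\|_*+O(L^{-\infty}).
\]
Insert \eqref{weakest} and sum over dyadic ranges of $\hat\jmath$. This proves \eqref{main1}.\qed

\subsection{Summation over the spectrum: proof of Theorem \ref{T2}}

For fixed $k$, the edge limit gives $\cp_{N,k}\to\cA_k$ and $\cp_{N,n+1-k}\to\cA_k^*$ weakly. After convolution with $\omega_\delta$ the convergence holds in $L^1$. By Lemma~\ref{smooth}, it then holds in $L^1$ without convolution.

Write $\varphi(\xi)=\Phi(\xi/N)$ and $\Upsilon(u)=\log\Phi'(u)+\frac13\log(u(1-u))$. By (V2), $\Upsilon'$ is continuous on $(0,1)$ and is $O(\min(u,1-u)^{-1/3})$. We also have $\Phi(u)-A\sim(3u/2c_A)^{2/3}$, and similarly at $B$. Hence $\Upsilon(1)-\Upsilon(0)=\frac23\log(c_A/c_B)$. Now
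\begin{equation}\label{bj}
b_j=\frac1N\Upsilon'\Big(\frac{j+m/2}N\Big)-\frac1{3(j+m/2)}+\frac1{3(N-j-m/2)} .
\end{equation}
The last two terms cancel when $j$ is paired with $n+1-j$. Therefore
\[
\sum_{j=1}^nb_j\to\frac23\log\frac{c_A}{c_B},\qquad e_{N,k}+e_{N,n+1-k}\to\cA_k+\cA_k^*-2\rho_\infty\quad\text{in }L^1 .
\]
Theorem~\ref{T1} bounds the tails of $\sum_j\|e_{N,j}\|_1$ uniformly in $N$. So the series $\kappa$ converges absolutely, and $\sum_je_{N,j}\to\kappa$. Since $n(\rho_N-\rho_\infty)=\sum_je_{N,j}+\sigma\sum_jb_j$, Eq.~\eqref{main2} follows.\qed

\section{Applications}\label{appl}

All statements in this section assume (V1)--(V3).

\subsection{$\beta$-Hermite ensembles and the statistic $\tilde r$}

For the $\beta$-Hermite ensemble $c_A=c_B$, and so $\rho_N=\rho_\infty+\kappa/N+o(1/N)$.

For a general potential, $\sigma$ integrates to zero against every bounded function that is invariant under duality. Hence, uniformly over measurable $F$ with $|F|\le1$,
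\begin{equation}\label{rtilde}
\frac1{N-2}\sum_{j=1}^{N-2}\E F(\tilde r_j)=\langle F(\tilde r)\rangle_\beta+\frac2N\sum_{k\ge1}\Big[\E F(\tilde r_k^{\,\rm Airy})-\langle F(\tilde r)\rangle_\beta\Big]+o\Big(\frac1N\Big).
\end{equation}
Neither of the two terms depends on $V$. Suppose instead that a fixed positive fraction of the levels is discarded at each edge, with a positive fraction retained. Theorem~\ref{T1} then shows that the bias is $O(N^{-13/12})$. The $1/N$ term is thus entirely an edge effect.

\subsection{Duality, and sharpness of the order $1/N$}

The duality $\rho_N=\rho_N^*$ holds exactly for the Hermite ensemble \cite{ABGVV}. In general, Theorem~\ref{T2} gives
\begin{equation}
N(\rho_N-\rho_N^*)\to\frac43\log\Big(\frac{c_A}{c_B}\Big)\,\sigma .
\end{equation}
For $F(r)=\tanh\log r$, Eq.~\eqref{sigma} gives $\int F(r_1)\sigma>0$. Hence $\|\rho_N-\rho_\infty\|_1$ is exactly of order $1/N$ whenever $c_A\ne c_B$.

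The same is true for every $V$ once $m$ is large enough, depending only on $\beta$. To see this, put $d_k=\E F(r_k^{\rm Airy})-\E F(1/r_k^{\rm Airy})$. Theorem~\ref{T1} for $m=1$ and Eq.~\eqref{bj} show that $d_k+\frac2{3k}\int F\sigma$ is summable. For general $m$, the series defining $\kappa$ telescopes when tested against $F(r_1)-F(r_m)$:
\[
\int\big(F(r_1)-F(r_m)\big)\,\kappa=\sum_{k<m}d_k=-\frac23\log m\int F\sigma+O(1).
\]
So $\kappa\ne0$ for large $m$. It is even under duality, and cannot cancel the odd term of \eqref{main2}.

\subsection{Overlapping ratios}

The $k$th overlapping ratio $(\lambda_{j+k+2}-\lambda_{j+1})/(\lambda_{j+k+1}-\lambda_j)$ of \cite{ABGVV} is a function of $m=k+1$ consecutive ratios. Taking the image of a measure does not increase its total variation. So for each fixed $k$, both theorems hold for the overlapping ratio, with $\rho_\infty$, $\sigma$ and $\kappa$ replaced by their images. Duality sends the overlapping ratio to its inverse. Thus the analogue of \eqref{rtilde} holds for the minimum of this ratio and its inverse.

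\section{Conclusions}\label{concl}

For every $\beta>0$ and every potential satisfying (V1)--(V3), we have obtained the $1/N$ term of the spectrum-averaged joint density of ratios. Locally, the density of states enters through its logarithmic derivative. This contribution telescopes across the spectrum and leaves only $c_A/c_B$. The remainder is a universal sum over the two edges.

We have not evaluated $\kappa$ in closed form, and for $m=1$ we have not proved that it is nonzero. The exponent $1/12$ in Theorem~\ref{T1} is unlikely to be optimal. Hard edges, and hence the $\beta$-Laguerre ensemble of \cite{ABGVV}, lie outside our assumptions. There the singular terms of \eqref{bj} would no longer cancel, which suggests a violation of duality of order $(\log N)/N$. The estimate of Section~\ref{key} does not refer to the edges, so it could also be used in that problem.

\begin{thebibliography}{99}
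\bibitem{OH} V.~Oganesyan and D.~A.~Huse, Phys. Rev. B \textbf{75}, 155111 (2007).
\bibitem{ABGR} Y.~Y.~Atas, E.~Bogomolny, O.~Giraud and G.~Roux, Phys. Rev. Lett. \textbf{110}, 084101 (2013).
\bibitem{ABGVV} Y.~Y.~Atas, E.~Bogomolny, O.~Giraud, P.~Vivo and E.~Vivo, \emph{Joint probability densities of level spacing ratios in random matrices}, arXiv:1305.7156.
\bibitem{VV} B.~Valk\'o and B.~Vir\'ag, \emph{Continuum limits of random matrices and the Brownian carousel}, Invent. Math. \textbf{177}, 463 (2009).
\bibitem{BEY} P.~Bourgade, L.~Erd\H{o}s and H.-T.~Yau, \emph{Universality of general $\beta$-ensembles}, Duke Math. J. \textbf{163}, 1127 (2014).
\bibitem{BEYedge} P.~Bourgade, L.~Erd\H{o}s and H.-T.~Yau, \emph{Edge universality of beta ensembles}, Commun. Math. Phys. \textbf{332}, 261 (2014).
\bibitem{EY} L.~Erd\H{o}s and H.-T.~Yau, \emph{Gap universality of generalized Wigner and $\beta$-ensembles}, J. Eur. Math. Soc. \textbf{17}, 1927 (2015).
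\bibitem{Sh} M.~Shcherbina, \emph{Change of variables as a method to study general $\beta$-models: bulk universality}, J. Math. Phys. \textbf{55}, 043504 (2014).
\bibitem{BFG} F.~Bekerman, A.~Figalli and A.~Guionnet, \emph{Transport maps for $\beta$-matrix models and universality}, Commun. Math. Phys. \textbf{338}, 589 (2015).
\bibitem{BH} P.~Bourgade and J.~Huang, \emph{Loop equations characterize random matrix statistics}, arXiv:2607.07617.
\bibitem{Ni} S.~M.~Nishigaki, \emph{Distributions of consecutive level spacings of circular unitary ensemble and their ratio: finite-size corrections and Riemann $\zeta$ zeros}, arXiv:2507.10193.
\bibitem{FS} P.~J.~Forrester and B.-J.~Shen, \emph{Finite size corrections in the bulk for circular $\beta$ ensembles}, arXiv:2505.09865.
\bibitem{BMP} P.~Bourgade, K.~Mody and M.~Pain, \emph{Optimal local law and central limit theorem for $\beta$-ensembles}, Commun. Math. Phys. \textbf{390}, 1017 (2022); arXiv:2103.06841.
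\bibitem{RRV} J.~Ram\'{\i}rez, B.~Rider and B.~Vir\'ag, \emph{Beta ensembles, stochastic Airy spectrum, and a diffusion}, J. Amer. Math. Soc. \textbf{24}, 919 (2011).
\bibitem{HS} B.~Helffer and J.~Sj\"ostrand, \emph{On the correlation for Kac-like models in the convex case}, J. Stat. Phys. \textbf{74}, 349 (1994).
\bibitem{NS} A.~Naddaf and T.~Spencer, \emph{On homogenization and scaling limit of some gradient perturbations of a massless free field}, Commun. Math. Phys. \textbf{183}, 55 (1997).
\bibitem{Bo} P.~Bourgade, \emph{Extreme gaps between eigenvalues of Wigner matrices}, J. Eur. Math. Soc. \textbf{24}, 2823 (2022).
\bibitem{Pr} C.~J.~Preston, \emph{A generalization of the FKG inequalities}, Commun. Math. Phys. \textbf{36}, 233 (1974).
\end{thebibliography}

\end{document}
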